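# Apprenticeship Learning Without Exploration: GAIL Needs $\exp\tilde\Theta(\sqrt H)$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial methods for Apprenticeship Learning (AL), such as GAIL, are run with no exploration beyond randomized actions. Their global guarantees, however, add optimistic bonuses or assume that the learner already covers the expert's states. We determine what happens with neither. The answer depends on how fast the reward grows with the discriminator's confidence $D$. For horizon $H$, bounded rewards need $\exp\tilde\Theta(H)$ episodes in the worst case. The reward $(1-D)^{-\alpha}$, with $0<\alpha\le1$, needs polynomially many. GAIL's reward $-\log(1-D)$ lies at the transition and needs $\exp\tilde\Theta(\sqrt H)$. One formula gives the exponent for a general concave reward. The upper bounds hold for on-policy mirror descent in every Markov Decision Process (MDP), also with state-only demonstrations. The lower bounds hold for all methods that follow their empirical advantages, with any step sizes, batch sizes and replay. The main tool is a gradient domination inequality for imitation that has no concentrability coefficient and no dependence on the number of states.

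## 1 Introduction

In Apprenticeship Learning (AL; Abbeel and Ng 2004), an agent does not know its cost function. It sees trajectories of an expert and must do as well as the expert on every cost in a given set. The standard approach is a game. A cost player rewards whatever the expert does more often than the agent, and a policy player improves against this reward. GAIL (Ho and Ermon 2016) is the best-known instance.

Shani, Zahavy and Mannor (2022) introduced Online AL (OAL), which measures the agent while it learns in an unknown MDP. They proved a $\sqrt K$ regret bound, up to a statistical term, for a policy player with optimistic bonuses. They also asked whether an agent that follows an expert has to explore, and whether a hard exploration problem stays hard under the costs that AL generates. Their experiments found the bonuses helpful.

This question separates theory from practice. Later analyses mostly kept the optimism (Xu et al. 2023; Moulin, Neu and Viano 2025; Li, Zhou and Zhang 2026). Analyses without it reach only a stationary point (Chen et al. 2020), or assume coverage or ergodicity (Zhang et al. 2020; Guan, Xu and Liang 2021). The coverage coefficient of a randomized policy can be exponential in $H$. GAIL itself uses no bonuses.

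In this work, we show that *the cost player does part of the exploring*, and we compute how much. A state that the expert visits far more often than the agent earns a large reward. If actions are randomized, this visitation ratio can only build up gradually along an expert trajectory. Reaching a ratio of $2^L$ takes about $L$ steps, each paying about $L$ under a logarithmic reward. Once $L^2$ exceeds $H$, this income outweighs anything the agent can lose afterwards. GAIL therefore only has to resolve states that it under-visits by a factor of about $2^{\sqrt H}$.

We prove this, show that the exponent cannot be improved, and extend both statements to general rewards. To our knowledge, this is the first global guarantee for GAIL that is subexponential in $H$ and uses no bonuses, resets or coverage assumptions. It also shows that replacing the logarithm by a power makes the same algorithm polynomial.

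## 2 Preliminaries

We consider finite MDPs with horizon $H\ge2$ and a fixed initial distribution. The time step is part of the state. There are at most $S$ states per step, all reachable, and at most $A\ge2$ actions per state. We write $d^\pi(s)$ and $d^\pi(s,a)$ for the visitation probabilities of a policy $\pi$. Each of these measures has total mass $H$.

An *observation* $x$ is either a state or a state-action pair. All results hold for both choices. For a reward $r$ on observations, the value of $\pi$ is $\langle r,d^\pi\rangle$, and $V^{\pi,r}$ and $Q^{\pi,r}$ are its value functions. For measures on observations, let
$$\mathrm{Hel}(\mu,\nu)=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2 .$$
The letter $C$ denotes a universal constant. The notation $\tilde\Theta$ hides factors logarithmic in $A$, $H$ and the inverse accuracy.

### 2.1 Mirror Descent in RL

For $0<\xi\le1/A$, let $\Pi_\xi$ be the policies that give every action probability at least $\xi$. Given an estimate $\hat Q$ and a step size $\eta$, the mirror descent update is
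$$\pi'(\cdot|s)=\arg\max_{u\ge\xi}\ \eta\langle\hat Q(s,\cdot),u\rangle-\mathrm{KL}\big(u\,\|\,\pi(\cdot|s)\big),\tag{1}$$
where $u$ ranges over distributions on actions. The floor $\xi$ amounts to ordinary action noise.

### 2.2 Apprenticeship Learning

The expert has occupancy $d^E$. The agent receives its empirical estimate $\hat d^E$ from $N$ trajectories. For costs $c$ that map observations to $[0,1]$, define
$$\mathrm{Gap}(\pi)=\max_c\,\langle c,d^\pi-d^E\rangle,\qquad \mathrm{Reg}_{AL}(K)=\max_c\sum_{k=1}^K\langle c,d^{\pi_k}-d^E\rangle .$$
The second quantity is the AL regret of Shani et al. It is at most $\sum_k\mathrm{Gap}(\pi_k)$.

A *target* $q$, such as $d^E$ or $\hat d^E$, consists of one distribution over observations for each step. The ideal discriminator between $q$ and $d^\pi$ is $D=q/(q+d^\pi)$. Adversarial methods reward a function of its odds $D/(1-D)=q/d^\pi$.

## 3 Apprenticeship Learning Without Exploration

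We first describe the rewards that we study.

**Definition 1 (Link).** A *link* is a nondecreasing concave function $g:[0,\infty)\to[0,\infty)$ with $g(1)=1$, $g(2)\ge4/3$ and $g(z)\le2z$. Its reward is $r^\pi=g(q/d^\pi)$.

These conditions fix the scale and exclude links that are flat at $1$ or infinitely steep at $0$. They hold for
$$g_\alpha(z)=\frac{(1+z)^\alpha-1}{2^\alpha-1}\quad(0<|\alpha|\le1),\qquad g_0(z)=\log_2(1+z).$$
Since $1+z=1/(1-D)$, the link $g_0$ gives GAIL's reward $-\log_2(1-D)$. The link $g_{-1}$ gives the bounded reward $2D$. The link $g_1$ gives the negative gradient of the forward KL divergence.

### 3.1 The Bonus-Free Scheme

Algorithm 1 alternates a discriminator fit with one mirror descent step. It keeps no model and adds no bonus.

> **Algorithm 1: On-policy AL with link $g$**
>
> Let $\pi^1$ be uniform. For $t=1,2,\dots$:
>
> 1. *Cost update.* Roll out $\pi^t$ for $n$ episodes. Set $\hat d(x)=\max\{1,\text{visits to }x\}/n$ and $\hat D=\hat d^E/(\hat d^E+\hat d)$.
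> 2. Set $\hat r=\min\{g(\hat D/(1-\hat D)),\,9H\}$.
> 3. *Policy evaluation.* Roll out $\pi^t$ for $n$ more episodes. Let $\hat Q(s,a)$ be their average $\hat r$-return from $(s,a)$. If they did not try every action at $s$, set $\hat Q(s,\cdot)=0$.
> 4. *Policy update.* Obtain $\pi^{t+1}$ from (1).

Our lower bound applies to a much larger family.

**Definition 2 (Exploitative method).** An *exploitative method* with link $g$ starts from the uniform policy and interleaves episodes with updates of the following form.

- It computes $\hat d$ as above from any nonempty set of its past episodes. It sets $\hat r=g(\hat d^E/\hat d)$, possibly clipped at a level of at least $1$.
- It assigns each pair tried so far a value $\hat Q(s,a)$. This is any weighted average of the $\hat r$-returns from $(s,a)$ in its past episodes.
- It changes the policy arbitrarily, with one restriction. It may raise $\pi(a|s)$ above both its current value and the uniform probability only if $a$ and some other action $a'$ have been tried at $s$, and $\hat Q(s,a)\ge\hat Q(s,a')$.

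This allows any step sizes, batch sizes and replay buffers, and any mixing with the uniform policy. Algorithm 1 is exploitative (Lemma 6).

### 3.2 Convergence and Its Price

The sample complexity is governed by the number
$$L=\min\{j\in\mathbb N:\ j\,g(2^j)\ge H\}.$$
Our **main theoretical result** is the following.

**Theorem 1.** Let $g$ be a link.

**(i)** Let $\epsilon\in(0,1]$ and run Algorithm 1 with the parameters (3) below. There is a $K_0\le S\,(AH/\epsilon)^{O(L)}$ such that, for every MDP, every expert and all $K\ge K_0$,
$$\mathbb E\,\mathrm{Reg}_{AL}(K)\le\mathbb E\sum_{k=1}^K\mathrm{Gap}(\pi_k)\le CK\Big(\epsilon H+\sqrt{H^3SA/N}\Big).$$

**(ii)** If $L\ge5$, there is a deterministic MDP with $A=2$ and $S\le L$, and a deterministic expert, with the following property. For every $N\ge1$, every exploitative method with link $g$ and all $K\le2^{\lfloor(L-1)/4\rfloor-1}$,
$$\mathbb E\,\mathrm{Reg}_{AL}(K)\ge HK/8 .$$

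The statistical term in (i) is the same as that of OAL, so the number of demonstrations is polynomial for every link. Only the number of episodes depends on $g$.

**Corollary 1.** Let $\iota=\log(AH/\epsilon)$. For fixed $\alpha$, the numbers of episodes in Theorem 1 can be taken as follows.

| Link | Lower bound | Upper bound |
|---|---|---|
| $g_\alpha$, $\alpha<0$ (bounded) | $2^{\Omega(H)}$ | $S\exp O(H\iota)$ |
| $g_0$ (GAIL) | $2^{\Omega(\sqrt H)}$ | $S\exp O(\sqrt{H\iota}+\iota)$ |
| $g_\alpha$, $\alpha>0$ | $H^{\Omega(1/\alpha)}$ | $S\,(AH/\epsilon)^{O(1)}H^{O(1/\alpha)}$ |

Moreover, a link admits an exploitative method with polynomial sample complexity if and only if $\liminf_{z\to\infty}\log g(z)/\log z>0$.

The upper bounds come from a property of the objective itself. For $\pi\in\Pi_\xi$, define its *on-policy advantage*
$$\mathrm{Adv}(\pi)=\sum_sd^\pi(s)\max_{u\ge\xi}\big\langle Q^{\pi,r^\pi}(s,\cdot),\,u-\pi(\cdot|s)\big\rangle .$$
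This is the first-order stationarity measure of the divergence whose negative gradient is $r^\pi$. It weights each state by the agent's own visits, so on-policy data suffices to make it small. Let
$$\ell=\min\{j\in\mathbb N:\ j\,g(\xi^{-j})\ge9H\},\qquad M=10H^2\xi^{-2\ell}.\tag{2}$$

**Theorem 2 (Gradient domination without coverage).** For every MDP, every target $q$ and all $\pi,\pi^\circ\in\Pi_\xi$,
$$\mathrm{Hel}(d^\pi,q)\le6M\,\mathrm{Adv}(\pi)+1056\,H\,\mathrm{Hel}(d^{\pi^\circ},q).$$

The factor $M$ depends only on $g$, $H$ and $\xi$. For GAIL, $M\le10H^2\xi^{-2}\,2^{6\sqrt{H\log_2(1/\xi)}}$. Proposition 1 in Appendix B shows that this exponent has the right order. The parameters of Theorem 1 are
$$\xi=\frac{\epsilon^2}{AH^2},\qquad\eta=\frac{\xi\epsilon^4}{648H^8M^2},\qquad n=\Big\lceil\frac{648H^6SA}{\eta^2}\Big\rceil,\qquad K_0=2n\lceil\eta^{-2}\rceil.\tag{3}$$

We now outline the proof of Theorem 2 when $q=d^{\pi^\circ}$. The full proof is in Appendix A. Follow $\pi^\circ$ until it enters a state that $\pi$ under-visits by a factor greater than $M$, and let $\theta$ be the probability that this happens. Comparing this stopped policy with $\pi$ gives
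$$\tfrac13\mathrm{Hel}(d^\pi,q)\le\underbrace{M\,\mathrm{Adv}(\pi)}_{(i)}+\underbrace{3H\theta}_{(ii)}-\underbrace{\tfrac\theta2\,\ell\,\big(g(\xi^{-\ell})-3\big)}_{(iii)} .$$

**Term (i)** bounds the improvement available before stopping. These states are covered by the agent up to the factor $M$.

**Term (ii)** is the reward forfeited after stopping. In ordinary RL, this term is the reason a bonus is needed.

**Term (iii)** is the surplus collected on the way. With conditional probability at least one half, each of the last $\ell$ observations already has a ratio above $\xi^{-\ell}$. The choice (2) makes this term pay for term (ii).

## 4 Discussion and Related Work

**The role of exploration in AL.** Abbeel and Ng (2005) showed that greedy planning suffices when the cost is known and many demonstrations are used to fit the model. Shani et al. (2022) argued that exploration is needed when demonstrations are scarce. For the methods studied here, which use the demonstrations only through the discriminator, the link is what decides. Theorem 1(ii) holds even when $d^E$ is known exactly, and Theorem 1(i) holds for every $N$.

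**On the choice of divergence.** Ghasemipour, Zemel and Gu (2019) compared adversarial methods through the divergences they minimize. These divergences share a minimizer, but Corollary 1 shows that the time to find it can differ exponentially. Our hard instance also gives a $2^{\Omega(H)}$ bound for two other common rewards (Appendix B). One is a best response among $[0,1]$-valued costs. The other is the logit reward of Fu, Luo and Levine (2018), clipped symmetrically.

**Relation to policy gradient theory.** Kakade and Langford (2002) introduced the on-policy advantage. Their bound, like those of Scherrer and Geist (2014) and Agarwal et al. (2021), multiplies it by a distribution mismatch coefficient. Theorem 2 removes that coefficient for imitation. Stopping a comparator when it leaves the known states goes back to Kearns and Singh (2002). Rewards built from visitation densities drive exploration in Hazan et al. (2019) and Amortila, Foster and Krishnamurthy (2024), and the polynomial case of Corollary 1 is close to these works in spirit. The new step is Lemma 1, which collects the reward over many steps and produces the exponent $\sqrt H$.

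**Limitations.** Theorem 1(ii) concerns exploitative methods and is not a minimax bound. Behavioural cloning solves the hard instance when actions are shown. Optimistic methods and the step-by-step matching of Sun et al. (2019) solve it in polynomial time. Definition 2 also excludes updates that favour a worse action through noise, such as REINFORCE without a baseline. For those, we only prove that the objective has a very flat plateau (Proposition 1). Finally, our polynomial factors are large, and we do not recover the $\sqrt K$ rate that bonuses achieve.

## 5 General Function Approximation

In deep implementations, $\hat D$ and $\hat Q$ are fitted by classification and regression. The analysis needs each of them to be accurate only on its own training distribution.

**Theorem 3.** Fix a target $q$ and take $\xi,\eta$ from (3). Replace lines 1 and 3 of Algorithm 1 by any procedures that return $\hat D\in[0,1]$ and $\hat Q\in[0,9H^2]$ such that, at every iteration,
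$$\mathbb E\sum_x(q+d^{\pi^t})(x)\,\Big|\hat D(x)-\frac{q(x)}{q(x)+d^{\pi^t}(x)}\Big|\le\eta,\qquad \mathbb E\sum_{s,a}d^{\pi^t}(s,a)\,\big|\hat Q-Q^{\pi^t,\hat r}\big|(s,a)\le\eta.\tag{4}$$
Then, for all $T\ge\eta^{-2}$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Gap}(\pi^t)\le CH\Big(\epsilon+\sqrt{\mathrm{Hel}(q,d^E)}\Big).$$

For large state spaces one takes $q=d^E$, and nothing in the theorem then depends on $S$. For $\alpha>0$, the required accuracy $\eta$ is inverse polynomial in $A$, $H$ and $1/\epsilon$. Condition (4) does require function classes rich enough to approximate the ideal discriminator and the $Q$-function.

## Appendix A: Analysis

The upper bound is proved in three stages.

1. A small on-policy advantage implies good imitation (Theorem 2).
2. Mirror descent with accurate estimates makes this advantage small (Theorem 3).
3. The tabular estimates are accurate enough (Theorem 1(i)).

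The elementary facts we use are collected in Appendix C.

### A.1 Gradient Domination

Write $d=d^\pi$, $p=d^{\pi^\circ}$, $r=r^\pi$, $\bar r=\min\{r,3\}$ and $\kappa=\mathrm{Hel}(p,q)$. The symbols $\mathbb P^\circ$ and $\mathbb E^\circ$ refer to a trajectory of $\pi^\circ$, with states $s_h$ and observations $x_h$. Define
$$U=\{s:\ p(s)>M\,d(s)\}.$$
Let $\tau$ be the first step with $s_\tau\in U$, or $H+1$ if there is none. Let $\theta=\mathbb P^\circ(\tau\le H)$.

If $\ell>H$, then $p/d\le\xi^{-H}\le M$ everywhere, so $\theta=0$. The next lemma treats the other case.

**Lemma 1 (The ratio grows gradually).** Suppose $\ell\le H$. With $\mathbb P^\circ$-probability at least $\theta/2-4\kappa$, we have $\ell<\tau\le H$ and
$$r(x_{\tau-j})\ge g(\xi^{-\ell})\qquad\text{for all }j=1,\dots,\ell .$$

*Proof.* A trajectory that reaches $U$ spends at most $H$ steps there. Hence
$$d(U)\le p(U)/M\le H\theta/M .$$

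Let $\mathcal W=\{x:\ p(x)\le4\xi^{-\ell}d(x)\}$. Let $P^\circ_j(x)$ and $P_j(x)$ be the probabilities of being in $U$ exactly $j$ steps after observation $x$, under $\pi^\circ$ and $\pi$ respectively. Since $\pi\ge\xi\pi^\circ$, we have $P_j^\circ\le\xi^{-j}P_j$. For $j\le\ell$, this gives
$$\sum_{h>j}\mathbb P^\circ(x_{h-j}\in\mathcal W,\ s_h\in U)=\sum_{x\in\mathcal W}p(x)P^\circ_j(x)\le4\xi^{-2\ell}\sum_xd(x)P_j(x)\le4\xi^{-2\ell}d(U).$$
In the same way, $\mathbb P^\circ(\tau\le\ell)\le\xi^{-\ell}d(U)$. These $\ell+1$ bounds sum to at most
$$(4\ell+1)\,\xi^{-2\ell}H\theta/M\le\theta/2 .$$
So with probability at least $\theta/2$, we have $\ell<\tau\le H$ and none of $x_{\tau-1},\dots,x_{\tau-\ell}$ lies in $\mathcal W$.

Next let $\mathcal B=\{x:\ q(x)<p(x)/4\}$. On $\mathcal B$ we have $(\sqrt p-\sqrt q)^2\ge p/4$. The trajectory therefore meets $\mathcal B$ with probability at most $p(\mathcal B)\le4\kappa$. Outside $\mathcal W\cup\mathcal B$ we have $q/d>\xi^{-\ell}$, which proves the claim. ∎

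**Lemma 2 (Comparison with the stopped policy).**
$$\langle\bar r,p\rangle-\langle r,d\rangle\le M\,\mathrm{Adv}(\pi)+24H\kappa .$$

*Proof.* Write $V=V^{\pi,r}$ and $Q=Q^{\pi,r}$, with $V=0$ after step $H$. The event $\{h<\tau\}$ is determined by $s_1,\dots,s_h$. Telescoping therefore gives
$$\mathbb E^\circ\Big[\sum_{h<\tau}r(x_h)+V(s_\tau)\Big]-\langle r,d\rangle=\mathbb E^\circ\sum_{h<\tau}\big\langle Q(s_h,\cdot),\,\pi^\circ(\cdot|s_h)-\pi(\cdot|s_h)\big\rangle .$$
Each summand on the right is at most the nonnegative maximum in the definition of $\mathrm{Adv}$. Before step $\tau$ the state lies outside $U$, where $p\le Md$. Since $V\ge0$,
$$\mathbb E^\circ\sum_{h<\tau}r(x_h)\le\langle r,d\rangle+M\,\mathrm{Adv}(\pi).\tag{5}$$

If $\theta=0$, the left side is at least $\langle\bar r,p\rangle$ and we are done. Otherwise $\ell\le H$. Split $r=\bar r+(r-3)_+$. The first part contributes at least $\langle\bar r,p\rangle-3H\theta$ to the left side of (5). On the event of Lemma 1, the second part sums to at least $\ell\,g(\xi^{-\ell})-3\ell\ge6H$. The left side of (5) is thus at least
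$$\langle\bar r,p\rangle-3H\theta+6H(\theta/2-4\kappa)=\langle\bar r,p\rangle-24H\kappa .\qquad∎$$

**Lemma 3 (The truncated reward still separates).**
$$\langle\bar r,p\rangle-\langle r,d\rangle\ge\tfrac16\mathrm{Hel}(d,q)-152\kappa .$$

*Proof.* The measures $p,q,d$ have equal mass, so the left side equals
$$\big[\langle\bar r-1,q\rangle-\langle r-1,d\rangle\big]+\langle\bar r-1,p-q\rangle .\tag{6}$$
With $z=q/d$, the bracket is $\sum_xd(x)\psi(z(x))$, where
$$\psi(z)=z\big(\min\{g(z),3\}-1\big)-\big(g(z)-1\big).$$
If $g(z)\le3$, Lemma 5(b) gives
$$\psi(z)=(z-1)(g(z)-1)\ge\tfrac13\min\{(z-1)^2,|z-1|\}\ge\tfrac13(\sqrt z-1)^2 .$$
If $g(z)>3$, then $g(z)\le z$, so $\psi(z)\ge z+1\ge(\sqrt z-1)^2$. The bracket is therefore at least $\frac13\mathrm{Hel}(d,q)$.

For the last term of (6), Lemma 5(b) gives $|\bar r-1|\le\min\{|z-1|,2\}$. Also,
$$z\min\{(z-1)^2,4\}\le25(\sqrt z-1)^2 .$$
Indeed, $z(\sqrt z+1)^2\le25$ for $z\le3$, and $4z/(\sqrt z-1)^2\le25$ for $z\ge3$. Hence $\langle(\bar r-1)^2,q\rangle\le25\,\mathrm{Hel}(d,q)$.

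Finally, write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)$. By Cauchy–Schwarz,
$$|\langle\bar r-1,p-q\rangle|\le2\kappa+10\sqrt{\kappa\,\mathrm{Hel}(d,q)}\le152\kappa+\tfrac16\mathrm{Hel}(d,q).\qquad∎$$

*Proof of Theorem 2.* Lemmas 2 and 3 give $\frac16\mathrm{Hel}(d,q)\le M\,\mathrm{Adv}(\pi)+176H\kappa$. ∎

*Remark.* When $\ell\le H$, this proof uses only two facts about the horizon: all occupancies have mass $H$, and at most $H$ steps remain in expectation from any state. Viewing discounting as random termination, it also applies to stationary policies and discriminators in a discounted MDP, with $H=1/(1-\gamma)$.

### A.2 Policy Optimization

*Proof of Theorem 3.* The function $\min\{g,9H\}$ is a link with the same $\ell$ and $M$. We may therefore assume $g\le9H$. When $\hat D=1$, the reward is defined by continuity. Consider the potential
$$F(\pi)=\sum_x\int_0^{d^\pi(x)}g\big(q(x)/v\big)\,dv\ \in[0,9H^2].$$
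Fix an iteration. Write $\pi,\pi'$ for $\pi^t,\pi^{t+1}$ and $d,d'$ for their occupancies. Set $r=r^\pi$, $Q=Q^{\pi,r}$, $V=V^{\pi,r}$ and
$$\mathcal E=\sum_{s,a}d(s,a)\,|\hat Q-Q|(s,a).$$

**Step 1: the gradient is accurate.** Let $z$ and $\hat z$ be the odds of $D=q/(q+d)$ and of $\hat D$, and let $m=\max\{z,\hat z\}$. For $m>0$, Lemma 5(a) and the bound $g(m)(1+m)/m\le2+9H\le11H$ give
$$|g(\hat z)-g(z)|\le\frac{g(m)}m|\hat z-z|\le11H\,\frac{|\hat z-z|}{1+\hat z}=11H(1+z)\,|\hat D-D| .$$
Thus $d\,|\hat r-r|\le11H(q+d)|\hat D-D|$ pointwise. Moreover,
$$\sum_{s,a}d(s,a)\,|Q^{\pi,\hat r}-Q|(s,a)\le H\langle|\hat r-r|,d\rangle .$$
By (4), $\mathbb E\,\mathcal E\le12H^2\eta$.

**Step 2: the potential is smooth.** Let $b=9H^2\eta$, so that $Hb\le1$. By Lemma 6, $\pi'/\pi\in[e^{-b},e^b]$, and hence $d'/d\in[e^{-Hb},e^{Hb}]$. In particular, $|\pi'-\pi|\le2b\pi$ and $|d'-d|\le2Hb\,d$.

For $v$ between $d(x)$ and $d'(x)$, Lemma 5(a) gives $|g(q(x)/v)-r(x)|\le2Hb\,r(x)$. With Lemma 5(c),
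$$F(\pi')-F(\pi)\ge\langle r,d'-d\rangle-4H^3b^2 .$$
By Lemma 7,
$$\langle r,d'-d\rangle=\sum_sd'(s)\langle Q(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle .$$
Replacing $d'$ by $d$ changes this sum by at most $4Hb^2\sum_sd(s)V(s)\le4H^3b^2$. Replacing $Q$ by $\hat Q$ then changes it by at most $2b\mathcal E$. Therefore
$$F(\pi')-F(\pi)\ge\sum_sd(s)\langle\hat Q(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle-2b\mathcal E-8H^3b^2 .\tag{7}$$

**Step 3: each update makes progress.** Let $\tilde\pi$ attain the maxima in $\mathrm{Adv}(\pi)$, and let $\beta\in(0,1]$. At each state, $u=\pi+\beta(\tilde\pi-\pi)$ is feasible in (1), and $\mathrm{KL}(u\|\pi)\le\chi^2(u\|\pi)\le\beta^2/\xi$. The optimality of $\pi'$ gives
$$\langle\hat Q,\pi'-\pi\rangle\ge\beta\langle\hat Q,\tilde\pi-\pi\rangle-\frac{\beta^2}{\eta\xi}.$$
Since $|\tilde\pi-\pi|\le\pi/\xi$, we have $\sum_sd(s)\langle\hat Q,\tilde\pi-\pi\rangle\ge\mathrm{Adv}(\pi)-\mathcal E/\xi$. Substitute both bounds into (7), sum over $t$ and divide by $\beta T$:
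$$\frac1T\sum_t\mathbb E\,\mathrm{Adv}(\pi^t)\le\frac{9H^2}{\beta T}+\frac{H\beta}{\eta\xi}+\Big(\frac1\xi+\frac{2b}\beta\Big)12H^2\eta+\frac{8H^3b^2}\beta .$$
Put $\delta=\epsilon^2/M$ and $\beta=\eta\xi\delta/H$, and recall that $\eta=\xi\delta^2/(648H^8)$. The second and fourth terms equal $\delta$. The first is at most $9H^3\eta/(\xi\delta)\le\delta$. The third is at most $228H^5\eta/(\xi\delta)\le\delta$. The average advantage is thus at most $4\epsilon^2/M$.

**Step 4: conclusion.** Let $\pi^E$ be a Markov policy with occupancy $d^E$. At a state with $A_s$ actions, set $\pi^\circ=(1-A_s\xi)\pi^E+\xi$. Then $\pi^\circ\in\Pi_\xi$, and coupling the two policies gives
$$\mathrm{Hel}(d^{\pi^\circ},d^E)\le\|d^{\pi^\circ}-d^E\|_1\le2H^2A\xi=2\epsilon^2 .$$
We now use Theorem 2 and the triangle inequality for $\sqrt{\mathrm{Hel}}$ to obtain
$$\frac1T\sum_t\mathbb E\,\mathrm{Hel}(d^{\pi^t},d^E)\le CH\big(\epsilon^2+\mathrm{Hel}(q,d^E)\big).$$
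By Cauchy–Schwarz, $\mathrm{Gap}(\pi)=\frac12\|d^\pi-d^E\|_1\le\sqrt{H\,\mathrm{Hel}(d^\pi,d^E)}$. Jensen's inequality completes the proof. ∎

### A.3 Estimation Errors

*Proof of Theorem 1(i).* Condition on the demonstrations and take $q=\hat d^E$. We verify (4), writing $d=d^{\pi^t}$.

For the discriminator,
$$(q+d)|\hat D-D|=\frac{q}{q+\hat d}\,|\hat d-d|\le|\hat d-d| .$$
The expected sum of the right side over all observations is at most $H\sqrt{SA/n}+HSA/n\le\eta$.

For the critic, condition also on the first batch. Let $n_{sa}$ count the visits to $(s,a)$ in the second batch. Given $n_{sa}$, the returns from $(s,a)$ are independent, lie in $[0,9H^2]$ and have mean $Q^{\pi^t,\hat r}(s,a)$. Since $n_{sa}$ is binomial,
$$\mathbb E\big[n_{sa}^{-1/2};\,n_{sa}\ge1\big]\le\sqrt{\mathbb E\,\tfrac2{n_{sa}+1}}\le\sqrt{\tfrac{2}{n\,d(s,a)}} .$$
Some action at $s$ is untried with probability at most $Ae^{-n\xi d(s)}\le A/(n\xi d(s))$. Using $\eta\le\xi$, the second error in (4) is at most
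$$9H^2\Big(H\sqrt{2SA/n}+\frac{HSA}{n\xi}\Big)\le\eta .$$

Theorem 3 now applies with $T=\lceil K/(2n)\rceil\ge\eta^{-2}$, and $2nT\le2K$. To remove the conditioning, use
$$\mathbb E\,\mathrm{Hel}(\hat d^E,d^E)\le\sum_{x:\,d^E(x)>0}\frac{\mathbb E(\hat d^E(x)-d^E(x))^2}{d^E(x)}\le\frac{HSA}N .$$
This gives the regret bound. By (3), $K_0\le S(AHM/\epsilon)^{O(1)}$. Since $\xi\le1/2$, we have $\ell\le9L$, and so $M\le(AH/\epsilon)^{O(L)}$. ∎

## Appendix B: Lower Bounds

Fix an integer $J\ge1$ and a real $G\ge1$ with $JG\le H/4$. Let $m=\lfloor G\rfloor+1$, and let $h_j=\lceil H/2\rceil+jm$ for $j=1,\dots,J$. Since $m\le2G$, we have $h_J\le H$.

The deterministic MDP $\mathcal M(J,G)$ starts at $e_1$, and the expert follows the path $e_1,\dots,e_H$. At each state $e_j$ with $j\le J$ there are two actions.

- *Go* leads to $e_{j+1}$.
- *Exit* leads to a separate detour that rejoins the path at $e_{h_j}$.

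All other states have one action, so there are at most $J+1$ states per step. Any number of demonstrations gives $\hat d^E=d^E$, the indicator of the expert's observations. Let $\omega_j$ be the trajectory that exits at $e_j$.

**Lemma 4 (Early exits look better).** In $\mathcal M(J,G)$:

(a) Suppose a reward lies in $[1,G]$ on the expert's observations and vanishes elsewhere. Then for $i<j$, the return of $\omega_i$ from $e_i$ is strictly larger than that of $\omega_j$.

(b) Let $c$ be the indicator of the detour states. A policy that exits with probability at least $1/2$ has $\langle c,d^\pi-d^E\rangle\ge H/4$.

*Proof.* (a) The trajectory $\omega_j$ contains $j-i$ expert observations that $\omega_i$ lacks, each worth at most $G$. The trajectory $\omega_i$ contains $(j-i)m$ that $\omega_j$ lacks, each worth at least $1$. The claim follows from $m>G$.

(b) Since $m\ge2$, detour $j$ has $h_j-j-1\ge H/2$ states. ∎

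*Proof of Theorem 1(ii).* We prove the bound for $K\le2^{J-1}$, for every $J\ge1$ with $J\,g(2^J)\le H/4$. By the minimality of $L$, the value $J=\lfloor(L-1)/4\rfloor$ qualifies.

Use $\mathcal M(J,g(2^J))$. During the first $K$ episodes, every estimate $\hat d$ lies in $[1/K,1]$. Every reward of the method therefore satisfies the hypothesis of Lemma 4(a).

Suppose that all episodes so far have exited. At any $e_i$ where both actions have been tried, $\hat Q(e_i,\text{exit})$ is the return of $\omega_i$. The value $\hat Q(e_i,\text{go})$ is an average of returns of trajectories $\omega_j$ with $j>i$, so it is strictly smaller. By Definition 2 and induction, *go* has probability at most $1/2$ at every $e_i$ with $i\le J$. The next episode then avoids exiting with probability at most $2^{-J}$.

With probability at least $1-K2^{-J}\ge1/2$, all $K$ episodes exit. On this event, Lemma 4(b) applies to all $K$ policies with the same cost, so the regret is at least $HK/4$. The regret is always nonnegative. ∎

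The argument uses only the hypothesis of Lemma 4(a). It is unaffected by adding a constant to the reward or multiplying it by a positive number. The cost equal to $1$ off the expert's observations and $0$ on them is a best response among $[0,1]$-valued costs, and it corresponds to $G=1$. The logit reward $\log(\hat d^E/\hat d)$, clipped to $[-B,B]$, corresponds to $G=2$. Both allow $J=\Omega(H)$.

The same instance shows that $M$ cannot be made much smaller.

**Proposition 1 (A flat plateau).** Suppose $\xi\le1/2$, $J\ge1$ and $J\,g(\xi^{-J})\le H/4$. There are an MDP, an expert and a policy $\pi\in\Pi_\xi$ such that, for $q=d^E$,
$$\mathrm{Gap}(\pi)\ge H/4\qquad\text{and}\qquad\mathrm{Adv}(\pi)\le H^2\xi^{J-1}.$$

*Proof.* Use $\mathcal M(J,G)$ with $G=g(\xi^{-J})$, and let $\pi$ play *go* with probability $\xi$. Lemma 4(b) bounds the gap.

Every expert observation has probability in $[\xi^J,1]$ under $\pi$, so Lemma 4(a) applies to $r^\pi$. After *go* at $e_i$, the trajectory avoids exiting with probability $\xi^{J-i}$. Hence
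$$Q(e_i,\text{go})-Q(e_i,\text{exit})\le\xi^{J-i}HG .$$
The probability of *go* cannot be lowered within $\Pi_\xi$, and $d^\pi(e_i)=\xi^{i-1}$. Summing over $i$ gives $\mathrm{Adv}(\pi)\le JGH\xi^{J-1}$. ∎

For GAIL, with $\lambda=\log_2(1/\xi)\le H/8$, one may take $J=\lfloor\sqrt{H/(8\lambda)}\rfloor$. The advantage is then at most $H^2\xi^{-2}2^{-\sqrt{H\lambda/8}}$.

*Proof of Corollary 1.* In the three rows, $L$ is of order $H$, $\sqrt H$ and $\alpha^{-1}\log H$ respectively, as $H\to\infty$. This gives the lower bounds and the first upper bound.

For the other upper bounds, recall that $K_0\le S(AHM/\epsilon)^{O(1)}$.

- For GAIL, $g_0(\xi^{-j})\ge j\lambda$. Hence $\ell\le3\sqrt{H/\lambda}+1$ and $M\le10H^2\xi^{-2}2^{6\sqrt{H\lambda}}$.
- Suppose $g(z)\ge z^\alpha$ for some $\alpha>0$ and all $z\ge z_0\ge1$. The minimality of $\ell$ gives $\xi^{-(\ell-1)}\le\max\{z_0,(9H)^{1/\alpha}\}$, so $M$ is polynomial. The link $g_\alpha$ satisfies the hypothesis with $z_0=1$, because $(1+v)^\alpha-v^\alpha$ is nonincreasing in $v=1/z$.

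The second case also proves the "if" direction. Conversely, suppose the limit inferior is zero. Then $g(2^J)=2^{o(J)}$ along a sequence $J\to\infty$. Take $H=\lceil4J\,g(2^J)\rceil=2^{o(J)}$. The proof of Theorem 1(ii) gives a lower bound of $2^{J-1}$ episodes, which is superpolynomial in $H$ and $S$. ∎

## Appendix C: Useful Lemmas

**Lemma 5 (Links).** Every link satisfies:

(a) $g(z)\le g(vz)\le v\,g(z)$ for $v\ge1$;

(b) $\frac13\min\{|z-1|,1\}\le|g(z)-1|\le|z-1|$;

(c) $\langle r^\pi,d^\pi\rangle\le H$ for every target and every $\pi\in\Pi_\xi$.

*Proof.* Part (a) follows from monotonicity, concavity and $g(0)=0$. For (b), the slope of the chord between $1$ and $z$ is nonincreasing in $z$. It equals $1$ at $z=0$ and is at least $1/3$ at $z=2$. For $z\ge2$, the lower bound follows from $g(z)\ge4/3$. Part (c) is Jensen's inequality at each step. ∎

**Lemma 6 (Mirror descent step).** If $\pi\in\Pi_\xi$ and $\hat Q\in[0,R]$, the update (1) satisfies $\pi'/\pi\in[e^{-\eta R},e^{\eta R}]$. It never raises the probability of an action that minimizes $\hat Q(s,\cdot)$.

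*Proof.* By the optimality conditions,
$$\pi'(a|s)=\max\big\{\xi,\ \pi(a|s)\,e^{\eta\hat Q(s,a)}/Z\big\},$$
where $Z$ makes the sum equal to $1$. The sum is at least $1$ at $Z=e^{\eta\min_a\hat Q(s,a)}$ and at most $1$ at $Z=e^{\eta\max_a\hat Q(s,a)}$. So $Z$ can be chosen between these two values, and both claims follow. ∎

**Lemma 7 (Value difference; Kakade and Langford 2002).** For any policies $\pi,\pi'$ and any reward $r$,
$$\langle r,d^{\pi'}-d^\pi\rangle=\sum_sd^{\pi'}(s)\,\big\langle Q^{\pi,r}(s,\cdot),\,\pi'(\cdot|s)-\pi(\cdot|s)\big\rangle .$$
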